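\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\D}{\mathcal D}
\newcommand{\Q}{\mathcal Q}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\data}{\mathrm{data}}

\title{Finite Element Posteriors for a Nonlinear Inverse Problem:\\ Sharp Mesh Sizes and the Cost of Abrupt Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Bayesian inverse problem, a finite element mesh discretizes both the prior and the forward model. We determine how fine it must be to recover the potential of a stationary Schr\"odinger equation, with Neumann boundary condition, from $N$ noisy values of the solution at uniformly random sites. We use first-order elements on quasi-uniform meshes of a convex polytope in dimension at most three. The Mat\'ern prior matches the smoothness $\beta$ of the truth and is conditioned on a set where the equation is well posed. On smoothly graded grids of a cube, the posterior contracts at the minimax rate $\delta_N$ if and only if the mesh size satisfies $h^{\beta\wedge2}\lesssim\delta_N$, so that ill-posedness does not amplify the solver error. For $\beta>1/2$ this fails under abrupt refinement. For $1/2<\beta\le2$, adding nodes to an optimal grid can even make the posterior inconsistent. Both effects follow from upper and lower bounds in terms of a filtered truncation error. Finally, one linear correction of the data restores the optimal threshold on every quasi-uniform mesh.
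\end{abstract}

\section{Introduction}

Mat\'ern Gaussian processes are standard priors for the coefficients of partial differential equations \cite{Stuart}, and their finite element (FE) representations \cite{LRL} can share a mesh with the forward solver. Each evaluation of the likelihood then requires a solve on this mesh, so one would like it to be as coarse as the data allow. For regression and classification, Sanz-Alonso and Yang \cite{SY} proposed to accept a mesh if it preserves the posterior contraction rate. They obtained sufficient mesh sizes from the approximation theorem in \cite{VZ}, and asked whether this approach extends to nonlinear inverse problems. This paper gives necessary and sufficient mesh sizes for one of the benchmark problems of that field.

We consider the recovery of a potential $q$ of smoothness $\beta$ from $N$ noisy values of the solution to
\begin{equation}\label{eq:pde}
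-\Delta u+qu=g\quad\text{in }\D\subset\mathbb R^D,\qquad \partial_nu=0\quad\text{on }\partial\D .
\end{equation}
The highest frequency that the data resolve and the minimax rate for $q$ are
\begin{equation}\label{eq:scales}
k=k_N=N^{\frac1{2\beta+4+D}},\qquad \delta=\delta_N=k^{-\beta}.
\end{equation}
First-order elements of size $h$ solve \eqref{eq:pde} with error $O(h^2)$. Inversion takes two derivatives and can multiply this error by $k^2$, which suggests the rule $k^2h^2\lesssim\delta$. We show that this rule is sharp for the worst meshes and wasteful by a power of $N$ for the best ones. In the setting of Section \ref{sec:bg}, the minimax rate is attained exactly when $h^2\lesssim k^{-p}$, with $p$ as follows.

\begin{center}
\begin{tabular}{lcc}
\toprule
Mesh of the unit cube & $p$ & Nodes for $D=2$, $\beta=1$\\
\midrule
Uniform or smoothly graded grid & $\beta\vee2$ & $N^{1/4}$\\
Uniform grid bisected in one half ($\beta>1/2$) & $\beta+3/2$ & $N^{5/16}$\\
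Worst quasi-uniform mesh ($\beta>1/2$) & $\beta+2$ & $N^{3/8}$\\
Any quasi-uniform mesh, corrected data & $\beta\vee2$ & $N^{1/4}$\\
\bottomrule
\end{tabular}
\end{center}

For the prior in the last column, the $L^2$ criterion of \cite{SY} asks for order $N$ nodes before any solver error is considered. The grids in the second and third rows are \emph{refinements} of uniform grids. Thus enlarging the FE space can make the inference worse. The posterior gives no warning of this, since its spread remains of order $\delta$.

The reason is that the likelihood compares the FE solution with the $L^2$ projection of the true solution. On a one-dimensional grid with local spacing $H$, the two differ mainly by $H^2u''/12$. The posterior accounts for this difference by changing the potential, and the change involves two derivatives of $H^2u''$. It is small if $H$ varies smoothly and large if $H$ jumps. Theorem \ref{thm:general} makes this argument rigorous on general quasi-uniform meshes.

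Contraction theory for nonlinear inverse problems mostly assumes an exact forward map \cite{Nickl,GN,GS}; see also \cite{NGW} for penalized least squares and \cite{KSV,Wang} for methods that avoid forward solves. Approximate forward maps are treated through the size of their error, for fixed data in \cite{CDS} and for large samples in \cite{SS}. All meshes in the table obey the same $O(h^2)$ error bound, so no argument that uses only this bound can give the first row. Convergence rates with FE discretization are known for regression with a prior on the resolution \cite{KBP}, for linear data assimilation \cite{BL}, and for Tikhonov regularization of the potential problem \cite{JLQZ}. These are the closest results that we know of, and they give sufficient conditions. To our knowledge, sharp mesh thresholds for a nonlinear posterior have not been obtained before.

Some related phenomena are classical. Schemes on irregular grids can converge faster than their truncation error \cite{MW}, and least squares projection can diverge for ill-posed equations \cite{Seidman}. Mesh irregularity also enters the discrete stability estimates of \cite{EG}, and its effect on posteriors is studied numerically in \cite{Bigoni,Poot}. Our proofs use three known ideas. We center a misspecified posterior at a best-fitting parameter \cite{KV}, derive stability from a suitable test function \cite{JLQZ,GS}, and exploit the bilinear structure behind the tangential cone condition \cite{HNS}. The main new step is a backward error analysis at frequency $k$.

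Section \ref{sec:bg} describes the model and Section \ref{sec:main} states the results. Section \ref{sec:discussion} discusses what remains open, and Section \ref{sec:proofs} contains the proofs.

\paragraph{Notation.}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\D)$, and add a subscript $N$ for their empirical versions at the design points. Minimum and maximum are $\wedge$ and $\vee$, and $b=\beta\wedge2$. The constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, do not depend on $N$ or $h$. They are uniform over the class of truths unless we say otherwise. Throughout, $N$ is large and $h=h_N\to0$.

\section{Background and Problem Setting}\label{sec:bg}

\subsection{The Inverse Problem}

Let $\D\subset\mathbb R^D$, $D\le3$, be a convex polytope of volume one. Let $g\in C^\infty(\overline\D)$ be strictly positive with $\partial_ng=0$; a constant will do. Write $G(q)$ for the solution of \eqref{eq:pde}. We observe
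\[
Y_i=u_0(X_i)+\eta_i,\qquad u_0=G(q_0),\qquad i=1,\dots,N,
\]
where the $X_i$ are uniform on $\D$, the $\eta_i$ are standard normal, and all are independent.

Fix $\kappa>0$ and let $A=\kappa^2-\Delta$ with Neumann boundary condition. Denote its ordered eigenvalues and orthonormal eigenfunctions by $(\mu_i,\psi_i)$. Let $\HH^t$ be the domain of $A^{t/2}$, with norm $\|A^{t/2}\cdot\|$. Given constants $0<q_-<\bar q<q_+$, $\beta>0$ and $R>\kappa^\beta\bar q$, we assume that $q_0\in\F$, where
\[
\Q_0=\{q\in L^2(\D):q_-\le q\le q_+\},\qquad \F=\{q\in\Q_0:\|q\|_{\HH^\beta}\le R\}.
\]

\subsection{Finite Element Representation of the Prior and the Forward Map}

Let $V_h$ consist of the continuous piecewise linear functions on a conforming simplicial mesh, or of the continuous piecewise multilinear functions on a tensor grid of the cube. All meshes are \emph{quasi-uniform}: each cell has diameter at most $Ch$ and contains a ball of radius $ch$. Hence $n_h=\dim V_h\asymp h^{-D}$. Let $P_h$ be the $L^2$ projection onto $V_h$. Define $\Delta_h$ on $V_h$ by $\langle-\Delta_hy,z\rangle=\langle\nabla y,\nabla z\rangle$, and put
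\[
A_h=\kappa^2-\Delta_h,\qquad R_h=A_h^{-1}P_hA,\qquad L_qz=-\Delta_hz+P_h(qz),\qquad G_h(q)=L_q^{-1}P_hg .
\]
Here $R_h$ is the Ritz projection and $G_h$ is the Galerkin solver.

Let $(\mu_{h,i},\psi_{h,i})$ be the eigenpairs of $A_h$. The FE Mat\'ern field of \cite{LRL,SY}, with mean $\bar q$ and unit amplitude, is
\begin{equation}\label{eq:prior}
q=\bar q+\sum_{i=1}^{n_h}\mu_{h,i}^{-s/2}\xi_i\psi_{h,i},\qquad \xi_i\overset{i.i.d.}\sim\mathcal N(0,1),\qquad s=\beta+D/2 .
\end{equation}
To keep the forward problem well posed, we impose the physical bounds up to a tolerance. The prior $\Pi_h$ is the law of \eqref{eq:prior} conditioned on
\[
\Q=\{q\in L^2(\D):\operatorname{dist}_{L^2}(q,\Q_0)\le r_0\},
\]
where $r_0>0$ is any fixed number small enough for Lemma \ref{lem:forward}. The fully discrete posterior is
\begin{equation}\label{eq:posterior}
\Pi_h(dq\mid\data)\propto\exp\Bigl(-\frac12\sum_{i=1}^N\bigl(Y_i-G_h(q)(X_i)\bigr)^2\Bigr)\Pi_h(dq).
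\end{equation}
The data come from $G$, so this model is misspecified.

\subsection{The Criterion: Retaining the Minimax Rate}

In the spirit of \cite{SY}, we call the posterior \emph{rate optimal} if
\[
\lim_{M\to\infty}\limsup_{N\to\infty}\sup_{q_0\in\F}\E\,\Pi_h\bigl(\|q-q_0\|>M\delta\mid\data\bigr)=0 .
\]
For a given $q_0$, its error has \emph{exact order} $\epsilon_N$ if
\[
\lim_{M\to\infty}\limsup_{N\to\infty}\E\,\Pi_h\bigl(\|q-q_0\|\notin[\epsilon_N/M,M\epsilon_N]\mid\data\bigr)=0 .
\]
The following benchmarks are standard; compare \cite{Nickl,NGW} for the first.

\begin{proposition}\label{prop:benchmark}
No estimator converges in $L^2$ at a rate $o(\delta)$ uniformly over $\F$. Moreover, $\sup_{q_0\in\F}\|q_0-P_hq_0\|\gtrsim h^b$. Hence a posterior supported on $V_h$ can be rate optimal only if
\begin{equation}\label{eq:threshold}
h^{b}\lesssim\delta,\qquad\text{equivalently}\qquad n_h\gtrsim N^{\frac{D(\beta\vee2)}{2(2\beta+4+D)}} .
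\end{equation}
\end{proposition}

Condition \eqref{eq:threshold} says only that $V_h$ can represent the truth. It implies $hk\lesssim1$ and $h^2\lesssim\delta$.

\section{Main Results}\label{sec:main}

\subsection{Truncation Error and the Location of the Posterior}

To cover corrected data later, we allow observations $Y_i=f(X_i)+\eta_i$ with $f$ close to $u_0$. The original model is $f=u_0$. Define the \emph{truncation error} and its size at frequencies up to $j$ by
\begin{equation}\label{eq:tau}
\tau=\Delta_hP_hf-P_h\Delta u_0,\qquad \omega(j)=\bigl\|(I+A_h/j^2)^{-2}\tau\bigr\| .
\end{equation}
Put $B=A_h/k^2$, and let $q^*$ be any minimizer over the compact set $\Q\cap V_h$ of the deterministic functional
\[
J(q)=k^4\|G_h(q)-P_hf\|^2+\|B^{s/2}(q-\bar q)\|^2 .
\]

\begin{theorem}\label{thm:general}
For every $K$ there are $\rho_0,C,N_0>0$ with the following property. Let $N\ge N_0$ and $q_0\in\F$. Suppose that $hk\le K$, $\|f\|_\infty\le K$, $\|f-u_0\|\le Kh^2$ and
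\[
\rho:=\delta+h^2+\omega(k)\le\rho_0 .
\]
\begin{enumerate}
\item For all $M\ge2$,
\[
\E\,\Pi_h\bigl(\|q-q^*\|>M\delta\ \text{ or }\ \|q-q_0\|<\delta/M\mid\data\bigr)\le C\Bigl(\frac1{\log M}+\frac1k\Bigr).
\]
In particular, the posterior error has exact order $\delta+\|q^*-q_0\|$.
\item For all $1\le j\le k$,
\[
\|q^*-q_0\|\le C\rho,\qquad \omega(j)\le C\bigl(\|q^*-q_0\|+h^2+(j/k)^4\rho\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Up to terms of order $\delta+h^2$, the bounds in part 2 match whenever $\omega$ grows more slowly than $j^4$. Precisely, suppose that $\omega(\theta k)\ge c\theta^a\omega(k)$ for some $a<4$, every fixed $\theta\in(0,1)$ and large $N$. Taking $\theta$ small gives $\delta+h^2+\|q^*-q_0\|\asymp\rho$.
\end{remark}

\subsection{Balancing Numerical and Statistical Errors on Grids}

In this subsection $f=u_0$. A tensor grid of $(0,1)^D$ is \emph{smoothly graded} if, in each direction $d$, the interval with midpoint $x$ has length $h\varphi_d(x)+O(h^3)$. Here $\varphi_d\in C^2[0,1]$ is fixed and positive, with $\varphi_d'(0)=\varphi_d'(1)=0$. Uniform grids are included.

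\begin{theorem}\label{thm:smooth}
Let $\D=(0,1)^D$ and $\beta>0$. On smoothly graded grids $\|\tau\|\lesssim h^b$, and the posterior is rate optimal if and only if $h^b\lesssim\delta$.
\end{theorem}

On these grids, discretizing the forward map requires no refinement beyond that needed to represent $q_0$. At the threshold, $h^2$ exceeds by a factor of order $k^b$ the usual rate $k^{-\beta-2}$ for estimating a function of smoothness $\beta+2$.

Now take the uniform grid of spacing $h$, and let $m=m_N\ge2$ divide $1/h$. Cut the cube into the slabs $\{(i-1)/m<x_1<i/m\}$. In every second slab, bisect all cells in the $x_1$ direction. We call the result the \emph{$m$-slab grid}. Its FE space contains that of the uniform grid and has less than twice the dimension. Set
\[
a_N=h^2k^{3/2}m^{1/2}.
\]

\begin{theorem}\label{thm:slabs}
Let $\D=(0,1)^D$, $\beta>1/2$ and $h^b\lesssim\delta$, and use the $m$-slab grid with $m\le k$.
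\begin{enumerate}
\item Uniformly over $\F$, $\omega(k)\lesssim\delta+a_N$.
\item Fix $q_0\in\F$ and $\sigma>0$. There is $c_*>0$ such that, if for all large $N$ we have $m\le c_*k$ and
\begin{equation}\label{eq:nondegenerate}
\frac1m\sum_{i=1}^{m-1}\bigl\|\partial_1^2u_0(i/m,\cdot)\bigr\|^2_{L^2((0,1)^{D-1})}\ge\sigma,
\end{equation}
then Theorem \ref{thm:general} applies and $\delta+\|q^*-q_0\|\asymp\delta+a_N$. Thus the posterior error has exact order $\delta+a_N$. Here the constants may depend on $q_0$ and $\sigma$.
\end{enumerate}
\end{theorem}

For $D=1$ the norm in \eqref{eq:nondegenerate} is an absolute value. For $m=2$, the condition holds with some $\sigma$ unless $\partial_1^2u_0$ vanishes on the midplane. For $m\to\infty$ its left side tends to $\|\partial_1^2u_0\|^2$, so it holds whenever $u_0$ depends on $x_1$.

\begin{corollary}\label{cor:thresholds}
On every convex polytope with $D\le3$ and for every $\beta>0$, the condition $h^2\lesssim k^{-\beta-2}$ makes the posterior rate optimal on all quasi-uniform meshes. If $\D=(0,1)^D$ and $\beta>1/2$, then:
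\begin{enumerate}
\item If $h^2k^{\beta+2}$ is unbounded, rate optimality fails on some quasi-uniform grids of size comparable to $h$.
\item On $2$-slab grids, the posterior is rate optimal if and only if $h^2\lesssim k^{-\beta-3/2}$.
\item Let $\beta\le2$, let $1/h\asymp k$ be a power of two, and let $q_0\in\F$ be such that $u_0$ depends on $x_1$. The posterior is rate optimal on the uniform grid. On a suitable $m$-slab refinement of that grid, there is $c>0$ such that
\[
\E\,\Pi_h\bigl(\|q-q_0\|\le c\mid\data\bigr)\to0 .
\]
\end{enumerate}
\end{corollary}

\begin{remark}
Suppose that $a_N/\delta\to\infty$ in part 2 of Theorem \ref{thm:slabs}. By Theorem \ref{thm:general}, a smallest $L^2$ ball of posterior mass $0.95$ lies within distance $O_P(\delta)$ of $q^*$. Its probability of containing $q_0$ therefore tends to zero.
\end{remark}

\subsection{A Correction for Unstructured Meshes}

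The loss on irregular meshes can be removed without changing the prior or the solver. Suppose that a second, independent sample $(X_l',Y_l')_{l\le N}$ is available. Splitting the data provides one and affects only constants. Define
\begin{equation}\label{eq:correction}
\widehat u=\sum_{\mu_i\le k^2}\Bigl(\frac1N\sum_{l=1}^NY_l'\psi_i(X_l')\Bigr)\psi_i,\qquad
\widetilde Y_i=Y_i-\widehat u(X_i)+(R_h\widehat u)(X_i).
\end{equation}

\begin{theorem}\label{thm:correction}
Let $\D$ be any convex polytope with $D\le3$, let $\beta>0$, and use any quasi-uniform meshes. The posterior \eqref{eq:posterior} computed from the $\widetilde Y_i$ is rate optimal if and only if $h^b\lesssim\delta$.
\end{theorem}

The correction is computed once. It needs one solve with $A_h$ on the coarse mesh and the first $O(k^D)$ Neumann eigenfunctions, which are cosines on a cube. Subtracting an estimate of the discretization error is the idea of the approximation error method \cite{KS,CDSS}. Theorem \ref{thm:correction} shows that a linear estimate, which involves no potential, already attains the best possible mesh size.

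\section{Discussion and Open Directions}\label{sec:discussion}

For the problem studied here, the number of nodes does not by itself determine whether a mesh is adequate. One must also control the truncation error at the frequencies that the data resolve, by grading the mesh smoothly or by correcting the data. Our results are asymptotic, and we have not examined the constants numerically. The following questions are left open.

\paragraph{Other Equations and Priors}
The proofs use that \eqref{eq:pde} is bilinear in $(q,u)$ and that $u$ is bounded below. Darcy flow lacks the corresponding positivity, and a nonlinear link function removes the bilinearity. We also take $\beta$ and $\kappa$ as given.

\paragraph{Boundaries and Designs}
With a Dirichlet condition, the term $H^2u''$ need not vanish on the boundary. We expect the boundary to act like a refinement interface in that case. A lattice design could interact with the mesh in a similar way.

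\paragraph{Uncertainty Quantification}
We have shown that abrupt refinement can destroy coverage. It would be useful to know whether, under $h^b\ll\delta$, the corrected posterior and the exact one have the same coverage.

\section{Proof of Main Results}\label{sec:proofs}

\subsection{Finite Element Estimates}

We use the following standard facts \cite{Grisvard,BS}. By convexity, $\HH^2=\{v\in H^2(\D):\partial_nv=0\}$ with equivalent norms, and this is an algebra because $D\le3$. For $v\in\HH^2$ and $j\ge1$,
\begin{gather}
\|v\|_\infty\lesssim j^{3/2}\bigl(\|v\|+j^{-2}\|Av\|\bigr),\label{eq:agmon}\\
\|v-R_hv\|\lesssim h^2\|Av\|,\qquad\|v-R_hv\|_\infty\lesssim h^{1/2}\|Av\|,\qquad\|A_h\|\lesssim h^{-2}.\label{eq:ritz}
\end{gather}
Also, $\|\nabla P_hv\|+h^{-1}\|v-P_hv\|\lesssim\|\nabla v\|$ for $v\in H^1=\HH^1$. The min-max principle and Weyl's law give $\mu_{h,i}\ge\mu_i\asymp i^{2/D}$. Hence the eigenvalues $t_i$ of $B$ satisfy, for nonincreasing $\Phi\ge0$,
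\begin{equation}\label{eq:weyl}
\sum_i\Phi(t_i)\le k^D\int_0^\infty\Phi(cx^{2/D})\,dx .
\end{equation}
Let $E_j$ be the orthogonal projection of $L^2(\D)$ onto $\operatorname{span}\{\psi_{h,i}:\mu_{h,i}\le j^2\}$, and let $E_j^\perp=I-E_j$. For large $N$ we have $E_k\bar q=\bar q$.

\begin{lemma}\label{lem:fe}
Let $hk\le K$, $y,z\in V_h$ and $q_0\in\F$. Then $\operatorname{rank}E_k\asymp k^D$, and
\begin{gather}
\|z\|_\infty\lesssim\|A_hz\|,\qquad\|z\|_\infty\lesssim k^{3/2}\|(I+B)z\|,\label{eq:sup}\\
\|A_hP_h(yz)\|+k^2\|E_k^\perp(yz)\|\lesssim\|A_hy\|\,\|A_hz\|,\label{eq:product}\\
\|E_k^\perp q_0\|+\|B^{s/2}E_k(q_0-\bar q)\|\lesssim\delta+h^2 .\label{eq:approx}
\end{gather}
\end{lemma}

\begin{proof}
For $v\in\HH^2$ we have $\|E_k^\perp v\|\le\|v-R_hv\|+k^{-2}\|A_hR_hv\|\lesssim k^{-2}\|Av\|$. So $E_k$ is injective on the span of the $\psi_i$ with $\mu_i\le ck^2$. Together with $\mu_{h,i}\ge\mu_i$, this gives the rank.

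Put $\tilde z=A^{-1}A_hz$, so that $R_h\tilde z=z$ and $\|A\tilde z\|=\|A_hz\|$. Applying \eqref{eq:ritz} to $\tilde z$, and \eqref{eq:agmon} with $j=1$ and $j=k$, gives \eqref{eq:sup}. The constant in its first inequality does not depend on $K$.

For \eqref{eq:product}, let $\|A_hy\|=\|A_hz\|=1$ and $p=R_h(\tilde y\tilde z)$. The algebra property gives $\|A_hp\|\lesssim1$, while \eqref{eq:ritz} and \eqref{eq:sup} give $\|yz-p\|\lesssim h^2$. Both terms in \eqref{eq:product} are now bounded by writing $yz=p+(yz-p)$.

For \eqref{eq:approx}, let $1\le j\le k$, $S=(I+A/j^2)^{-1}$ and $S_h=(I+A_h/j^2)^{-1}P_h$. From $A_hR_h=P_hA$ we get $S-S_h=(I-S_h)(I-R_h)S$, so $\|(S-S_h)v\|\lesssim h^2\|ASv\|$. Fix an integer $l\ge\beta/2$. The contraction $I-S_h$ commutes with $E_j$ and is at least $1/2$ on the range of $E_j^\perp$. Telescoping $(I-S_h)^l-(I-S)^l$ yields
\[
\|E_j^\perp q_0\|\lesssim\|(I-S)^lq_0\|+\sum_{i<l}\|(S-S_h)(I-S)^iq_0\|\lesssim j^{-\beta}+h^2j^{2-b}\lesssim j^{-\beta}+h^2 .
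\]
Taking $j=k$ bounds the first term in \eqref{eq:approx}. For the second, split the spectrum at the frequencies $j=2^{-i}k\ge1$. Since $s>\beta$, that term is at most
\[
Ck^{-s}+C\sum_j(j/k)^s(j^{-\beta}+h^2)\lesssim\delta+h^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:forward}
If $r_0$ and $h$ are small enough, then for $q\in\Q$ and $z\in V_h$,
\begin{equation}\label{eq:elliptic}
\|L_qz\|\asymp\|A_hz\|,\qquad\|L_q^{-1}z\|\asymp\|A_h^{-1}z\|,\qquad c\le G_h(q)\le C .
\end{equation}
For $q_0\in\F$ we have $\|G_h(q_0)-u_0\|\lesssim h^2$ and $\|u_0\|_{\HH^{2+b}}\lesssim1$. If $hk\le K$ and $q,q'\in\Q$, then $w=q-q'$ and $v=G_h(q)-G_h(q')$ satisfy
\begin{align}
\|A_hv\|&\lesssim\|w\|,\label{eq:lipschitz}\\
\|w\|&\lesssim k^2\|v\|+\|E_k^\perp w\|,\label{eq:stability}\\
k^2\|v\|&\lesssim\|B^{-1}E_kw\|+\|E_k^\perp w\|.\label{eq:smoothing}
\end{align}
\end{lemma}

\begin{proof}
For $q\in\Q_0$ we have $L_q\ge q_-$ and $\|L_q-A_h\|\lesssim1$, which gives the first equivalence. By \eqref{eq:sup}, moving $q$ by $r_0$ in $L^2$ changes $L_qz$ by at most $Cr_0\|A_hz\|$. So the equivalence extends to $\Q$. The second follows by taking adjoints of $L_qA_h^{-1}$ and $A_hL_q^{-1}$. In particular $\|G_h(q)\|_\infty\lesssim\|A_hG_h(q)\|\lesssim1$. Subtracting the two Galerkin equations gives
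\begin{equation}\label{eq:bilinear}
L_qv=-P_h\bigl(wG_h(q')\bigr),\qquad L_{q'}v=-P_h\bigl(wG_h(q)\bigr),
\end{equation}
and \eqref{eq:lipschitz} follows.

Let $q\in\Q_0$ and $u=G(q)$. Then $\|Au\|\lesssim1$, and $u\ge\min g/q_+$ by the weak maximum principle. Since
\[
L_q(G_h(q)-R_hu)=P_h\bigl((q-\kappa^2)(u-R_hu)\bigr),
\]
we get $\|G_h(q)-u\|\lesssim h^2$ and $\|G_h(q)-u\|_\infty\lesssim h^{1/2}$. Thus $G_h(q)\ge c$ on $\Q_0$. By \eqref{eq:sup} and \eqref{eq:lipschitz}, this extends to $\Q$ for small $r_0$.

Multiplication by $u_0$ is bounded on $\HH^0$ and $\HH^2$, hence on $\HH^b$. Therefore $Au_0=g+(\kappa^2-q_0)u_0$ is bounded in $\HH^b$.

Testing \eqref{eq:bilinear} with $E_kw$ gives
\[
c\|E_kw\|^2-C\|E_k^\perp w\|\|E_kw\|\le\langle wG_h(q'),E_kw\rangle=-\langle v,L_qE_kw\rangle\lesssim k^2\|v\|\|E_kw\|,
\]
which proves \eqref{eq:stability}. Finally, $\|v\|^2=-\langle w,G_h(q')L_q^{-1}v\rangle$. Splitting $w=E_kw+E_k^\perp w$ and applying \eqref{eq:product} proves \eqref{eq:smoothing}.
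\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:benchmark}]
Fix a smooth bump $\psi$. A sum of terms $\pm\psi(\lambda(x-x_i))$, with $\lambda\ge1$ and disjoint supports inside $\D$, has $\HH^t$ norm $O(\lambda^t)$. This is immediate for even integers $t$ and follows for all $t\ge0$ by interpolation.

Take $n\asymp k^D$ bumps with $\lambda=k$. For $\theta\in\{0,1\}^n$ and small $\epsilon$, the functions
\[
q_\theta=\bar q+\epsilon k^{-\beta-2}A\sum_i\theta_i\psi(k(\cdot-x_i))
\]
belong to $\F$. Two of them whose indices differ in $n/8$ places are $c\epsilon\delta$ apart. The difference $v=G(q_\theta)-G(\bar q)$ satisfies $\|v\|^2=-\langle q_\theta-\bar q,G(\bar q)(-\Delta+q_\theta)^{-1}v\rangle$. The algebra property then gives $\|v\|\lesssim\|A^{-1}(q_\theta-\bar q)\|\lesssim\epsilon k^{-\beta-2}$. The Kullback--Leibler divergence is thus $N\|v\|^2/2\lesssim\epsilon^2n$. The Varshamov--Gilbert bound and Fano's inequality \cite[Chapter 2]{Tsybakov} give the first claim.

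Next take $\psi=\partial_1^2\psi_0$ with $\psi_0\ge0$, and place one bump with $\lambda\asymp1/h$ in each cell. Their sum $\phi$ has $\|\phi\|\asymp1$. It is orthogonal to $V_h$, since $\partial_1^2z=0$ inside each cell for $z\in V_h$. So $\bar q+\epsilon h^\beta\phi\in\F$ is at distance at least $ch^\beta$ from $V_h$. Now fix a smooth $q_0\in\F$ with $\partial_1^2q_0\ge c$ on a ball, and keep only the bumps inside that ball. Integration by parts gives $\langle q_0,\phi\rangle\gtrsim h^2$, so $\|q_0-P_hq_0\|\gtrsim h^2$.
\end{proof}

\subsection{General Meshes}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Steps 1--3 prove part 2, and Steps 4--5 prove part 1.

\paragraph{Step 1: Backward error.}
Let $e=P_hf-G_h(q_0)$. The equations for $u_0$ and $G_h(q_0)$ give $\tau=\Delta_he+P_h\bigl(q_0(G_h(q_0)-u_0)\bigr)$. Hence
\begin{equation}\label{eq:e}
\|e\|\lesssim h^2,\qquad\|\tau+A_he\|\lesssim h^2 .
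\end{equation}
It follows that $\|(I+B)^{-2}A_he\|\lesssim\rho$. For $e_1=E_ke$ and $e_2=E_k^\perp e$, this reads
\begin{equation}\label{eq:split}
\|A_he_1\|+k^4\|A_h^{-1}e_2\|\lesssim\rho .
\end{equation}
We absorb $e_1$ into the potential. Set
\[
\tilde u=G_h(q_0)+e_1,\qquad\tilde q=q_0-\frac{L_{q_0}e_1}{\tilde u},\qquad q^\circ=E_k\tilde q .
\]
Since $\|e_1\|_\infty\lesssim\rho$, we have $\tilde u\ge c$ if $\rho_0$ is small. So $\|\tilde q-q_0\|\lesssim\rho$, and \eqref{eq:approx} gives
\[
\|E_k^\perp\tilde q\|+\|B^{s/2}(q^\circ-\bar q)\|\lesssim\rho .
\]
In particular $\tilde q,q^\circ\in\Q$. By construction $L_{\tilde q}\tilde u=P_hg$, that is, $G_h(\tilde q)=\tilde u$. Then \eqref{eq:smoothing} gives $k^2\|G_h(q^\circ)-\tilde u\|\lesssim\rho$.

\paragraph{Step 2: Upper bound.}
For $q\in\Q\cap V_h$ let $a(q)^2=k^4\|G_h(q)-\tilde u\|^2+\|B^{s/2}(q-\bar q)\|^2$. Step 1 shows that $a(q^\circ)\lesssim\rho$. As $\|E_k^\perp q\|\le a(q)$, the estimate \eqref{eq:stability} gives $\|q-\tilde q\|\lesssim a(q)+\rho$. Since $P_hf=\tilde u+e_2$,
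\[
J(q)=a(q)^2-2k^4\langle A_h(G_h(q)-\tilde u),A_h^{-1}e_2\rangle+k^4\|e_2\|^2 .
\]
By \eqref{eq:lipschitz} and \eqref{eq:split}, the middle term is $O(\rho(a(q)+\rho))$. The last term does not depend on $q$. So $J(q^*)\le J(q^\circ)$ implies $a(q^*)\lesssim\rho$, and hence $\|q^*-q_0\|\lesssim\rho$. For small $\rho_0$, the ball of radius $r_0/2$ around $q^*$ lies in $\Q$.

\paragraph{Step 3: Lower bound.}
Let $u^*=G_h(q^*)$, $r=P_hf-u^*$ and $y=L_{q^*}^{-1}r$. By \eqref{eq:bilinear}, the derivative of $G_h$ at $q^*$ is $w\mapsto-L_{q^*}^{-1}P_h(wu^*)$. As $q^*$ is an interior minimizer,
\begin{equation}\label{eq:euler}
k^4\langle y,wu^*\rangle+\langle B^s(q^*-\bar q),w\rangle=0\qquad\text{for all }w\in V_h .
\end{equation}
We have $r=e_2+(\tilde u-u^*)$ with $\|\tilde u-u^*\|\lesssim k^{-2}\rho$. Thus $\|r\|\lesssim k^{-2}$, and by \eqref{eq:elliptic} and \eqref{eq:split},
\[
\|E_k^\perp y\|\lesssim\|A_h^{-1}e_2\|+k^{-2}\|\tilde u-u^*\|\lesssim k^{-4}\rho .
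\]
Take $w=E_ky$ in \eqref{eq:euler}. The second term is at most $a(q^*)\|E_ky\|$ in absolute value, and $c\le u^*\le C$. Hence $\|E_ky\|\lesssim k^{-4}\rho+\|E_k^\perp y\|$. With \eqref{eq:sup} we conclude that
\begin{equation}\label{eq:adjoint}
\|A_h^{-1}r\|\asymp\|y\|\lesssim k^{-4}\rho,\qquad\|y\|_\infty\lesssim k^{3/2}\bigl(\|y\|+k^{-2}\|r\|\bigr)\lesssim k^{-5/2}.
\end{equation}
The equations for $u^*$ and $u_0$ give the identity
\[
\tau=\Delta_hr+P_h(q^*u^*-q_0u_0).
\]
The second term has norm $O(\|q^*-q_0\|+h^2)$ by Lemma \ref{lem:forward}. For the first, $\|(I+A_h/j^2)^{-2}\Delta_hr\|\le j^4\|A_h^{-1}r\|\lesssim(j/k)^4\rho$. This proves part 2.

\paragraph{Step 4: The posterior density.}
For $w\in V_h$ with $q^*+w\in\Q$, put
\[
v=G_h(q^*+w)-u^*,\qquad\Gamma=k^2\|v\|+\|w\| .
\]
By \eqref{eq:lipschitz}, $k^2\|(I+B)v\|\lesssim\Gamma$. Let $\gamma=\mathcal N(0,A_h^{-s})$ on $V_h$. Since $N=k^{2s+4}$, the posterior law of $w=q-q^*$ has $\gamma$-density proportional to $\exp(k^{2s}\Lambda)\mathbf 1\{q^*+w\in\Q\}$, where
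\[
\Lambda=-\tfrac12k^4\|v\|_N^2+k^4\langle Y-u^*,v\rangle_N-\langle B^s(q^*-\bar q),w\rangle .
\]
For $z\in V_h$ let $Z(z)=\langle Y-u^*,z\rangle_N-\langle r,z\rangle$. This variable is centered, and $\E Z(z)^2\lesssim\|z\|^2/N$ because $f-u^*$ is bounded. By \eqref{eq:bilinear}, $\langle r,v\rangle=-\langle y,wu^*\rangle-\langle y,wv\rangle$. So \eqref{eq:euler} cancels the deterministic linear terms, leaving
\[
\Lambda=-\tfrac12k^4\|v\|_N^2+k^4Z(v)-k^4\langle y,wv\rangle .
\]

The functions $\phi_i=(1+t_i)^{-1}\psi_{h,i}$ form an orthonormal basis of $V_h$ for the norm $\|(I+B)\cdot\|$. By \eqref{eq:sup}, $\sum_i\phi_i(x)^2\lesssim k^3$. By \eqref{eq:weyl} and $D\le3$, $\sum_i\|\phi_i\|^2\lesssim k^D$. Define $\zeta,\chi\ge0$ by
\[
\zeta^2=k^4\delta^{-2}\sum_iZ(\phi_i)^2,\qquad\chi^2=\sum_{i,l}\bigl(\langle\phi_i,\phi_l\rangle_N-\langle\phi_i,\phi_l\rangle\bigr)^2 .
\]
Then $\E\zeta^2\lesssim1$ and $\E\chi^2\le N^{-1}\int(\sum_i\phi_i^2)^2\lesssim k^{3+D}/N\le1/k$. The Cauchy--Schwarz inequality and \eqref{eq:adjoint} give, for all admissible $w$ at once,
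\[
\bigl|\Lambda+\tfrac12k^4\|v\|^2\bigr|\le C\zeta\delta\,\Gamma+C(\chi+k^{-1/2})\Gamma^2 .
\]
By \eqref{eq:stability}, there is $c_1>0$ with $\frac12k^4\|v\|^2+\frac14\|E_k^\perp w\|^2\ge3c_1\Gamma^2$. The event $C(\chi+k^{-1/2})\le c_1$ has probability $1-O(1/k)$, and on it
\begin{equation}\label{eq:sandwich}
-C\Gamma^2-C\zeta^2\delta^2\le\Lambda\le-c_1\Gamma^2+\tfrac14\|E_k^\perp w\|^2+C\zeta^2\delta^2 .
\end{equation}

\paragraph{Step 5: Integration.}
We work on this event. Note that $k^{2s}\delta^2=k^D$, and that $k^sw=\sum_it_i^{-s/2}\xi_i\psi_{h,i}$ under $\gamma$. Let $U=k^{2s}\|(I+B^{-1})w\|^2$. Since $s>D/2$, \eqref{eq:weyl} gives
\begin{align*}
\int e^{k^{2s}\|E_k^\perp w\|^2/4}\,d\gamma&=\prod_{t_i>1}\bigl(1-t_i^{-s}/2\bigr)^{-1/2}\le e^{Ck^D},\\
\int e^{-U/2}\,d\gamma&=\prod_i\bigl(1+(1+t_i^{-1})^2t_i^{-s}\bigr)^{-1/2}\ge e^{-C_1k^D}.
\end{align*}
The second bound implies $\gamma(U\le4C_1k^D)\ge e^{-C_1k^D}-e^{-2C_1k^D}$. On this set $\|w\|\lesssim\delta$, so $q^*+w\in\Q$, and $\Gamma\lesssim\delta$ by \eqref{eq:smoothing}. By \eqref{eq:sandwich}, the normalizing constant of the posterior is therefore at least $\exp(-C(1+\zeta^2)k^D)$. The upper bound in \eqref{eq:sandwich} now gives
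\[
\Pi_h\bigl(\|q-q^*\|>M\delta\mid\data\bigr)\le\exp\bigl(k^D[C(1+\zeta^2)-c_1M^2]\bigr).
\]

Under $\gamma$, $E_kw$ is independent of $E_k^\perp w$. It has $n\asymp k^D$ independent coordinates, each with density at most $k^s$. So it falls in any given ball of radius $\delta/M$ with probability at most $(Ck^s\delta/(M\sqrt n))^n\le(C/M)^n$. Using \eqref{eq:sandwich} again,
\[
\Pi_h\bigl(\|q-q_0\|<\delta/M\mid\data\bigr)\le\exp\bigl(k^D[C(1+\zeta^2)-c\log M]\bigr).
\]
By Markov's inequality for $\zeta^2$, both posterior probabilities are at most $M^{-c'}$ outside an event of probability $C/\log M$. This is the bound in part 1. The exact order follows from the triangle inequality.
\end{proof}

\subsection{Tensor Grids}

Let $I_d$ be nodal interpolation in the variable $x_d$, and let $\Delta_d$ be the one-dimensional Galerkin Laplacian in that variable. The operators $-\Delta_d$ on $V_h$ are nonnegative, commute, and sum to $-\Delta_h$. The projection $P_h$ is the product of the one-dimensional projections.

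In one dimension, $\langle(u-I_1u)',z'\rangle=0$ for $z\in V_h$. Hence $P_hu''=\Delta_1I_1u$ for $u\in\HH^2$. Applying this in each variable gives, for $f=u_0$,
\begin{equation}\label{eq:tensor}
\tau=\sum_{d=1}^D\tau_d,\qquad\tau_d=\Delta_dP_h(u_0-I_du_0).
\end{equation}
Let $T$ be an interval of length $\ell$ and midpoint $x_T$, and suppose that $F=u''$ is affine on $T$. With $t=x-x_T$ we have $u-I_1u=(t^2-\ell^2/4)(F(x_T)/2+F't/6)$. For affine $z$ this gives
\begin{equation}\label{eq:cell}
\int_T(u-I_1u)z=-\frac{\ell^3}{12}F(x_T)z(x_T)-\frac{\ell^5}{720}F'z' .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
First let $D=1$ and $\mathcal Tu=\Delta_1P_h(u-I_1u)$. The inverse inequality in \eqref{eq:ritz} gives $\|\mathcal Tu\|\lesssim\|u''\|$. Hence also $\|\Delta_1P_hu\|\lesssim\|u''\|$ for $u\in\HH^2$.

Now let $u\in\HH^4$, and set
\[
F=u'',\qquad W=h^2\varphi_1^2F,\qquad\nu=\frac{h^2\varphi_1^2W'}{144}-\frac{h^4\varphi_1^4F'}{720}.
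\]
Since $F'$ and $\varphi_1'$ vanish at both endpoints, $W\in\HH^2$ and $\nu\in H_0^1(0,1)$. On each cell $T$ we have $\|\nu\|_{H^1(T)}\lesssim h^4\|F\|_{H^2(T)}$. For $z\in V_h$, the following equalities hold up to errors $O(h^4\|F\|_{H^2(T)}\|z\|_{L^2(T)})$:
\[
\int_T\Bigl(u-I_1u+\frac W{12}\Bigr)z=\ell\,\nu(x_T)\,z'|_T=\int_T\nu z' .
\]
For the first, replace $F$ and $W$ by their first-order Taylor polynomials at $x_T$, and use \eqref{eq:cell} and $\ell^2=h^2\varphi_1(x_T)^2+O(h^4)$. For the second, use $\|\nu-\nu(x_T)\|_{L^2(T)}\lesssim h\|\nu'\|_{L^2(T)}$ and $\|z'\|_{L^2(T)}\lesssim h^{-1}\|z\|_{L^2(T)}$.

Summing over cells and integrating by parts gives $\|P_h(u-I_1u+W/12)\|\lesssim h^4\|F\|_{H^2}$. Therefore
\[
\|\mathcal Tu\|\lesssim h^2\|F\|_{H^2}+\|\Delta_1P_hW\|\lesssim h^2\|u\|_{\HH^4}.
\]
By interpolation, $\|\mathcal Tu\|\lesssim h^b\|u\|_{\HH^{2+b}}$.

For general $D$, apply this on lines parallel to the $d$th axis and integrate its square over the other variables. The cosine expansion of $u_0$ then gives
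\begin{equation}\label{eq:direction}
\|\tau_d\|\lesssim h^b\|u_0\|_{\HH^{2+b}}\lesssim h^b
\end{equation}
in every smoothly graded direction. If $h^b\lesssim\delta$, then $\rho\lesssim\delta$ and Theorem \ref{thm:general} gives rate optimality. The converse is Proposition \ref{prop:benchmark}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slabs}]
Let $\alpha=\beta\wedge1>1/2$ and $F=\partial_1^2u_0$, so that $\|F\|_{\HH^\alpha}\lesssim1$. The cosine expansion and the Cauchy--Schwarz inequality show that $\HH^\alpha$ embeds in $C([0,1];L^2((0,1)^{D-1}))$. Let $H(x_1)\in\{h,h/2\}$ be the spacing in the first direction.

On each interval, $u-I_1u+H^2u''/12$ depends linearly on $u''$, with operator norm $O(h^2)$. By \eqref{eq:cell}, it is orthogonal to affine functions when $u''$ is constant. The function $F$ is within $O(h^\alpha)$ of its interval averages in $x_1$, by Poincar\'e's inequality and interpolation. Using \eqref{eq:direction} for $d\ge2$, we obtain
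\begin{equation}\label{eq:slabtau}
\tau=-\tfrac1{12}\Delta_1P_h(H^2F)+\Delta_1z+\tau',\qquad\|z\|\lesssim h^{2+\alpha},\quad\|\tau'\|\lesssim\delta,
\end{equation}
with $z,\tau'\in V_h$. We first estimate $\omega_1(j)=\|(I+A_h/j^2)^{-1}\tau\|$, which dominates $\omega(j)$.

\paragraph{Upper bound.}
For $j\ge m$, let $F_j$ be the projection of $F$ onto the $\psi_i$ with $\mu_i\le j^2$. Then $j\|F-F_j\|+\|\nabla F_j\|\lesssim j^{1/2}$ and $\sup_{x_1}\|F_j(x_1,\cdot)\|_{L^2}\lesssim1$. Replace each jump of $H^2$ by a linear ramp of width $1/j$, and multiply the result by $F_j$. This gives $W_j\in H^1$ with
\begin{equation}\label{eq:ramp}
j\|H^2F-W_j\|+\|\nabla W_j\|\lesssim h^2(mj)^{1/2}.
\end{equation}
For $v\in V_h$, joint diagonalization gives $\|(I+A_h/j^2)^{-1}\Delta_1v\|\le j^2\|v\|\wedge j\|\partial_1v\|$. Insert this and \eqref{eq:ramp} into \eqref{eq:slabtau}, and note that $j^2h^{2+\alpha}\lesssim h^2j^{2-\alpha}$ for $j\le k$. The result is
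\begin{equation}\label{eq:slabupper}
\omega_1(j)\lesssim h^2j^{3/2}m^{1/2}+\delta,\qquad m\le j\le k .
\end{equation}
This proves part 1. Since $a_N\lesssim(m/k)^{1/2}$, Theorem \ref{thm:general} applies when $c_*$ is small.

\paragraph{Lower bound.}
Constants may now depend on $q_0$ and $\sigma$. Write $x=(x_1,x')$. The set $\{F(x_1,\cdot):x_1\in[0,1]\}$ is compact in $L^2$, so its cosine expansions converge uniformly. By \eqref{eq:nondegenerate}, there is a normalized cosine product $\Theta(x')$, taken from a fixed finite list, such that
\[
F_\Theta(x_1)=\int F(x_1,x')\Theta(x')\,dx'\qquad\text{satisfies}\qquad\sum_{i=1}^{m-1}F_\Theta(i/m)^2\ge cm .
\]
For $D=1$ take $\Theta=1$. Fix $\psi\in C_c^\infty(-\frac12,\frac12)$ with $\psi'(0)=1$. Let $j=\theta k\ge m$, where $\theta\in(0,1)$ will be chosen below and constants do not depend on $\theta$. Define
\[
\Psi(x_1)=\sum_{i=1}^{m-1}(-1)^iF_\Theta(i/m)\,\psi\bigl(j(x_1-i/m)\bigr),\qquad\phi=P_h\bigl((I_1\Psi)\Theta\bigr).
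\]
The bumps have disjoint supports, and each meets one interface. We have
\[
\Delta_1\phi=P_h(\Psi''\Theta),\qquad\|(I+A_h/j^2)\phi\|\lesssim(m/j)^{1/2}.
\]
The jumps of $H^2$ have size $3h^2/4$ and alternate in sign. As $F_\Theta$ is uniformly continuous and $j\to\infty$,
\[
|\langle H^2F,\Psi''\Theta\rangle|=\tfrac34h^2j\sum_iF_\Theta(i/m)^2+o(h^2jm)\ge ch^2jm .
\]
By \eqref{eq:ramp} at frequency $1/h$, replacing $\Psi''\Theta$ by its projection changes this pairing by at most
\[
\|(I-P_h)(H^2F)\|\,\|(I-P_h)(\Psi''\Theta)\|\lesssim h^2(mh)^{1/2}\cdot h^2j^4(m/j)^{1/2}=h^2jm\,(hj)^{5/2}.
\]
This is at most half of the main term when $\theta$ is small. Also $|\langle z,\Delta_1\phi\rangle|\lesssim h^{2+\alpha}j^{3/2}m^{1/2}=o(h^2jm)$, because $\alpha>1/2$. Pairing \eqref{eq:slabtau} with $\phi$ therefore gives, for small $\theta$ and large $N$,
\begin{equation}\label{eq:slablower}
\omega_1(\theta k)\ge c\theta^{3/2}a_N-C\delta .
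\end{equation}

It remains to pass from $\omega_1$ to $\omega$. For $L\ge1$, splitting the spectrum at frequency $Lj$ gives
\[
\omega_1(j)\le4\,\omega(Lj)+2L^{-2}\omega_1(Lj).
\]
By \eqref{eq:slabupper} and \eqref{eq:slablower}, we can fix $L$ so large that $\omega(L\theta k)\ge c\theta^{3/2}a_N-C\delta$ for all small $\theta\le1/L$. Part 2 of Theorem \ref{thm:general}, with $\rho\lesssim\delta+a_N$, now yields
\[
\|q^*-q_0\|\ge(c\theta^{3/2}-C\theta^4)a_N-C\delta .
\]
Fix $\theta$ so that the bracket is positive, and take $c_*\le\theta$. Together with $\|q^*-q_0\|\lesssim\rho$, this proves part 2.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:thresholds}]
The estimates \eqref{eq:e} do not use the smallness of $\rho$. They give $\omega(k)\lesssim k^2h^2$ on every quasi-uniform mesh, so the sufficient condition follows from Theorem \ref{thm:general}.

On the cube, some $q_0\in\F$ has $\partial_1^2u_0\not\equiv0$ on the midplane. Indeed, if $\bar q$ does not, take $u_0=G(\bar q)+\epsilon\phi$ with a suitable $\phi\in C_c^\infty(\D)$. The corresponding potential $q_0=\bar q+\epsilon(\Delta\phi-\bar q\phi)/u_0$ lies in $\F$ for small $\epsilon$, because $G(\bar q)$ is positive and smooth in $\D$.

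By Proposition \ref{prop:benchmark}, we may assume $h^b\lesssim\delta$ when proving necessity. For part 1, round $1/h$ to a power of two and let $m$ be the largest power of two not exceeding $c_*k\wedge h^{-1}$. Then $a_N\asymp k^2h^2$, and Theorem \ref{thm:slabs} applies with $\sigma=\|\partial_1^2u_0\|^2/2$. Part 2 follows from Theorems \ref{thm:general} and \ref{thm:slabs} with $m=2$, since $h^2\lesssim k^{-\beta-3/2}$ implies \eqref{eq:threshold}. In part 3 the uniform grid is covered by Theorem \ref{thm:smooth}. Choosing $m$ as in part 1 gives $a_N\asymp1$. So $\|q^*-q_0\|\gtrsim1$, while the posterior contracts around $q^*$ at rate $\delta$.
\end{proof}

\subsection{Corrected Data}

\begin{proof}[Proof of Theorem \ref{thm:correction}]
Necessity is Proposition \ref{prop:benchmark}, so assume $h^b\lesssim\delta$. The $O(k^D)$ coefficients of $\widehat u$ are unbiased and have variance $O(1/N)$. Since $u_0$ is bounded in $\HH^{2+b}$,
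\[
\E\|A(\widehat u-u_0)\|^2\lesssim k^{4+D}/N+k^{-2b}\lesssim k^{-2b}.
\]
Fix $T\ge1$ and condition on the second sample. With probability at least $1-C/T^2$ we have $\|A(\widehat u-u_0)\|\le Tk^{-b}$. The corrected data are $\widetilde Y_i=f(X_i)+\eta_i$, where
\[
f=u_0-(I-R_h)\widehat u=R_hu_0+(I-R_h)(u_0-\widehat u).
\]
For large $N$, the first expression and \eqref{eq:ritz} give $\|f\|_\infty\lesssim1$ and $\|f-u_0\|\lesssim h^2$. The second expression and $A_hR_h=P_hA$ give
\[
\tau=\kappa^2P_h(R_h-I)u_0+\Delta_hP_h(I-R_h)(u_0-\widehat u).
\]
Hence $\omega(k)\lesssim h^2+Th^2k^{2-b}\lesssim Th^b\lesssim T\delta$. Theorem \ref{thm:general}, applied conditionally, shows that
\[
\limsup_{N\to\infty}\sup_{q_0\in\F}\E\,\Pi_h\bigl(\|q-q_0\|>(M+CT)\delta\mid\data\bigr)\le\frac C{\log M}+\frac C{T^2}.
\]
Letting $M$ and $T$ tend to infinity completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
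\bibitem{Bigoni} D. Bigoni, Y. Chen, N. Garc\'ia Trillos, Y. Marzouk and D. Sanz-Alonso. Data-driven forward discretizations for Bayesian inversion. arXiv:2003.07991.
\bibitem{BS} S. C. Brenner and L. R. Scott. \emph{The Mathematical Theory of Finite Element Methods}. Springer, third edition, 2008.
\bibitem{BL} E. Burman and M. Lu. Posterior contraction rates of computational methods for Bayesian data assimilation. arXiv:2506.14685.
\bibitem{CDSS} D. Calvetti, M. Dunlop, E. Somersalo and A. M. Stuart. Iterative updating of model error for Bayesian inversion. \emph{Inverse Problems} 34, 2018.
\bibitem{CDS} S. L. Cotter, M. Dashti and A. M. Stuart. Approximation of Bayesian inverse problems for PDEs. \emph{SIAM J. Numer. Anal.} 48, 2010.
\bibitem{EG} S. Ervedoza and F. de Gournay. Uniform stability estimates for the discrete Calder\'on problems. arXiv:1104.4858.
\bibitem{GN} M. Giordano and R. Nickl. Consistency of Bayesian inference with Gaussian process priors in an elliptic inverse problem. \emph{Inverse Problems} 36, 2020.
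\bibitem{GS} M. Giordano and B. Szab\'o. On adaptive posterior contraction rates in Bayesian nonlinear statistical inverse problems. arXiv:2612.42746.
\bibitem{Grisvard} P. Grisvard. \emph{Elliptic Problems in Nonsmooth Domains}. Pitman, 1985.
\bibitem{HNS} M. Hanke, A. Neubauer and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. \emph{Numer. Math.} 72, 1995.
\bibitem{JLQZ} B. Jin, X. Lu, Q. Quan and Z. Zhou. Convergence rate analysis of Galerkin approximation of inverse potential problem. arXiv:2203.04899.
\bibitem{KS} J. Kaipio and E. Somersalo. Statistical inverse problems: discretization, model reduction and inverse crimes. \emph{J. Comput. Appl. Math.} 198, 2007.
\bibitem{KBP} J. Kim, A. Bhattacharya and D. Pati. Adaptive resolution for finite-rank Gaussian processes. arXiv:2505.24066.
\bibitem{KV} B. J. K. Kleijn and A. W. van der Vaart. Misspecification in infinite-dimensional Bayesian statistics. \emph{Ann. Statist.} 34, 2006.
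\bibitem{KSV} G. Koers, B. Szab\'o and A. W. van der Vaart. Linear methods for non-linear inverse problems. Preprint, 2024.
\bibitem{LRL} F. Lindgren, H. Rue and J. Lindstr\"om. An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach. \emph{J. R. Stat. Soc. B} 73, 2011.
\bibitem{MW} T. A. Manteuffel and A. B. White. The numerical solution of second-order boundary value problems on nonuniform meshes. \emph{Math. Comp.} 47, 1986.
\bibitem{Nickl} R. Nickl. Bernstein--von Mises theorems for statistical inverse problems I: Schr\"odinger equation. \emph{J. Eur. Math. Soc.} 22, 2020.
\bibitem{NGW} R. Nickl, S. van de Geer and S. Wang. Convergence rates for penalized least squares estimators in PDE constrained regression problems. \emph{SIAM/ASA J. Uncertain. Quantif.} 8, 2020.
\bibitem{Poot} A. Poot, I. Rocha, P. Kerfriden and F. van der Meer. Effects of interpolation error and bias on the random mesh finite element method for inverse problems. arXiv:2504.03393.
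\bibitem{SY} D. Sanz-Alonso and R. Yang. Finite element representations of Gaussian processes: balancing numerical and statistical accuracy. \emph{SIAM/ASA J. Uncertain. Quantif.} 10, 2022. arXiv:2109.02777.
\bibitem{Seidman} T. I. Seidman. Nonconvergence results for the application of least-squares estimation to ill-posed problems. \emph{J. Optim. Theory Appl.} 30, 1980.
\bibitem{SS} F. Seizilles and M. Siebel. Posterior contraction under misspecification and heteroscedasticity in non-linear inverse problems. arXiv:2603.28177.
\bibitem{Stuart} A. M. Stuart. Inverse problems: a Bayesian perspective. \emph{Acta Numer.} 19, 2010.
\bibitem{Tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{VZ} A. W. van der Vaart and J. H. van Zanten. Rates of contraction of posterior distributions based on Gaussian process priors. \emph{Ann. Statist.} 36, 2008.
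\bibitem{Wang} S. Wang. Global polynomial-time estimation in statistical nonlinear inverse problems via generalized stability. arXiv:2601.09007.
\end{thebibliography}

\end{document}
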